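# Variance-Dependent Regret Bounds for Learning State Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is given finitely many maps from histories to states, and an unknown one of them turns the environment into a Markov decision process (MDP). The known regret bounds for this problem grow at least like $\sqrt T$, however little noise that MDP has. We give a polynomial-time algorithm (RES-MS) with regret $\widetilde O(\sqrt{S_\Sigma A V_T}+HS_\Sigma A)$. Here $S_\Sigma$ is the total number of states, $A$ the number of actions, $H$ a bound on the bias span, and $V_T$ the cumulative variance in the Markov representation alone. This improves the $\widetilde O(D\sqrt{S_{\max}S_\Sigma AT})$ bound of Ortner et al. If the Markov representation is deterministic, the regret is polylogarithmic in $T$, whatever the other representations do. A lower bound shows that both terms are optimal up to logarithmic factors.

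## 1 Introduction

Regret guarantees in reinforcement learning usually presuppose a Markov state. In feature reinforcement learning [2], the agent only has a finite set $\Phi$ of candidate representations, called models. One of them is Markov, the others are arbitrary, and the benchmark is the optimal average reward of the Markov model.

Maillard et al. [3] obtained regret of order $T^{2/3}$ for this problem. A $\sqrt T$ bound was stated in [4], but its proof has a gap, as explained in [1]. Ortner et al. [1, Theorem 4] then showed that their algorithm UCB-MS has regret $\widetilde O(\bar D\sqrt{S_{\max}S_\Sigma AT})$, where $\bar D$ is a known bound on the diameter and $S_{\max}$ is the size of the largest model. Regret balancing [5, 6] is a general alternative, which Masoumian and Wright [7] extended to nested average-reward models, again at rate $\sqrt T$.

More is known when the Markov model is given. The rate of UCRL2 [8] was improved to the minimax rate in [9, 10], and variance-aware bounds appeared in [11]. Zamir, Zurek and Chen [12] recently obtained regret $\widetilde O(\sqrt{SA\,\mathrm{Var}}+HS^2A)$, where $\mathrm{Var}$ is the cumulative variance of an optimal discounted value function. One factor $S$ in their second term can be replaced by the largest support size of a transition.

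Such a bound does not transfer directly to our setting. Elimination and balancing compare each model with a regret allowance, and the right allowance now depends on a variance in a representation that the agent cannot identify. Each model could estimate its own variance, but a non-Markov model may report a large one even when the true variance is zero. Correspondingly, the guarantee of [5] for data-dependent allowances involves the largest allowance of any learner, misspecified or not.

We resolve this by measuring the variance *from the rewards alone*. Rewards flow into a reservoir of capacity $2H$ that drains at a constant rate. We show that $H$ times the overflow is comparable to the variance in the unknown Markov model, up to terms the algorithm can afford. This leads to regret $\widetilde O(\sqrt{S_\Sigma AV_T}+HS_\Sigma A)$, to our knowledge the first variance-dependent bound for this problem. To get the optimal second term, we also give a single-model learner that avoids the extra factor $S$ of [12].

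Several ingredients are borrowed. Judging a model by the reward it delivers comes from [3, 4, 1]. The reservoir recursion is Moran's finite dam [13]. The monotone bonus is that of MVP [14], also used in [12]. Taking a union bound after summing errors over state-action pairs follows [15], and monotone sequences of value functions are discretized for a different purpose in [16].

**Overview.** Section 2 fixes the setting and Section 3 treats a single Markov model. Section 4 presents RES-MS and the main theorem. Section 5 removes the knowledge of $H$, and Section 6 proves the lower bound.

## 2 Setting

At step $t$ the learner knows the history $x_t$ of observations, actions and rewards. It chooses one of $A\ge2$ actions $a_t$ and receives a reward $r_t\in[0,1]$ and a new observation.

### 2.1 Models and MDPs

A *model* $\phi$ maps histories to a set of $S_\phi$ states. It is *Markov* if, given $x_t$ and $a_t$, the outcome $(r_t,\phi(x_{t+1}))$ has a law $P_z$ that depends only on the pair $z=(\phi(x_t),a_t)$. For a function $f$ of an outcome $(r,s')$, we write $P_zf$ and $\mathrm{Var}_z f$ for its mean and variance. Functions on states are evaluated at $s'$.

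### 2.2 Problem setting

The learner is given a finite set $\Phi$ containing an unknown Markov model $\phi^\circ$. Put $S_\Sigma=\sum_\phi S_\phi$, $s_t=\phi^\circ(x_t)$ and $z_t=(s_t,a_t)$. We assume that the MDP of $\phi^\circ$ is weakly communicating. Its optimal average reward $\rho^*$ and an optimal bias $h^*$ then satisfy
$$\rho^*+h^*(s)=\max_a P_{s,a}(r+h^*).$$
We normalize $\min h^*=0$. Except in Section 5, the learner knows $H\ge\max\{1,\max h^*\}$. The span $\max h^*$ is at most the diameter [17], so this assumption is weaker than that of [1, Theorem 4].

For a horizon $T\ge2$, the regret and the cumulative variance are
$$R_T=\sum_{t=1}^T(\rho^*-r_t),\qquad V_T=\sum_{t=1}^T\sigma^2(z_t),\qquad\text{where }\sigma^2(z)=\mathrm{Var}_z(r+h^*).$$
We write $V_I$ for the sum over an interval $I$. Let $\xi_t=r_t+h^*(s_{t+1})-P_{z_t}(r+h^*)$. These are martingale differences with $|\xi_t|\le2H$ and conditional variance $\sigma^2(z_t)$. By the optimality equation, there is $\Delta_t\ge0$, determined by $z_t$, with
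$$r_t-\rho^*=\xi_t-\Delta_t+h^*(s_t)-h^*(s_{t+1}).\tag{1}$$

Throughout, $C$ denotes absolute constants that may change between occurrences, and
$$L=10\log(2S_\Sigma AT/\delta)\ge20$$
for a confidence parameter $\delta\in(0,1)$. The notation $\widetilde O$ hides powers of $L$.

## 3 Single-Model Preliminaries

We use Freedman's inequality [18] in the following form. If $X_t$ are martingale differences with $|X_t|\le M$, and $0<\lambda\le1/M$, then with probability at least $1-e^{-x}$, for all $n$,
$$\sum_{t\le n}X_t\le\lambda\sum_{t\le n}\mathrm{Var}(X_t\mid\text{past})+x/\lambda.\tag{2}$$
Next consider $N$ i.i.d. variables in $[0,M]$ with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu,\hat\sigma^2$ be the mean and variance of their empirical distribution. Then
$$|\hat\mu-\mu|\le\hat\sigma\sqrt{2x/N}+3Mx/N,\qquad \hat\sigma^2\le2\sigma^2+M^2x/N\tag{3}$$
fail with probability at most $3e^{-x}$ and $e^{-x}$, respectively. The first bound is [19, Theorem 1]. The second follows from (2) applied to the squared deviations from $\mu$, with $\lambda=M^{-2}$.

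### 3.1 Aiming at a target reward

The learner DESCEND$(\phi,\rho)$ tries to earn average reward $\rho$ using model $\phi$. Let $\hat P_{z,N}$ be the empirical law of the first $N$ outcomes it sees at $z$, and let $\hat\sigma_{z,N}(f)$ be the standard deviation of $f$ under this law. Define
$$b_{z,N}(f)=\max\Big\{\hat\sigma_{z,N}(f)\sqrt{8L/N},\ 16HL/N\Big\},$$
$$Q(z;h)=\hat P_{z,N}(r+h)+b_{z,N}(r+h)-\rho .$$
In $Q$, the batch size $N$ is the largest power of two not exceeding the number of visits to $z$. For unvisited pairs, $Q=\infty$.

DESCEND starts with $h\equiv H$ and works in episodes.

1. At the start of an episode, while some state $s$ satisfies $(\max_aQ(s,a;h))_+<h(s)-1/T$, it lowers $h(s)$ to $(\max_aQ(s,a;h))_+$.
2. It then acts greedily with respect to $Q(\cdot\,;h)$ until a visit count reaches a power of two.

The vector $h$ only decreases, and it is changed at most $S_\phi HT$ times.

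For the rest of this section let $\phi=\phi^\circ$ and $S=S_{\phi^\circ}$, and count time from the start of DESCEND. It may be started after any history.

**Theorem 1.** *If $\rho\le\rho^*$, then with probability at least $1-\delta/(2T)$, for all $n\le T$,*
$$\sum_{t\le n}(\rho-r_t+\xi_t)\le\tfrac16n(\rho^*-\rho)+C\big(L\sqrt{SAV_n}+HSAL^6\big).$$

Let $N_t$ be the batch size of $z_t$ at step $t$, with $N_t=1$ on a first visit. Three facts follow from the doubling rule:

- There are at most $\bar K:=SAL$ episodes.
- For each $z$ and each power of two $N$, at most $2N$ steps have $z_t=z$ and $N_t\le N$.
- $\sum_t1/N_t\le SAL$.

For the analysis, extend the outcomes at each pair to $T$ samples by fresh draws. By the Markov property, the resulting array has independent entries, with law $P_z$ in row $z$.

### 3.2 A uniform deviation bound

Call a sequence $(g_t)_{t\le n}$ of nonnegative functions on states *thin* if $\{1,\dots,n\}$ splits into at most $\bar K$ intervals on which it takes constant values $g^1,g^2,\dots$ with $\sum_jg^j(s)\le H$ for every $s$.

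Let $\varepsilon_0=H2^{-\lceil\log_2T\rceil}$ and $\theta=1/(128L^2)$. Define
$$E_t(g)=P_{z_t}\frac{(g-g(s_t))^2}{g+g(s_t)+\varepsilon_0},$$
$$e_t(g)=\max_N\Big\{|(\hat P_{z_t,N}-P_{z_t})g|+\hat\sigma_{z_t,N}(g)\sqrt{8L/N}\Big\},$$
where $N$ ranges over the powers of two in $[N_t,T]$. Note that $e_t$ is a seminorm.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that, with probability at least $1-L^2e^{-L}$, all thin sequences of length at most $T$ satisfy*
$$\sum_te_t(g_t)+\Big|\sum_t\big(P_{z_t}g_t-g_t(s_{t+1})\big)\Big|\le\theta\sum_tE_t(g_t)+C_1HSAL^5 .$$

*Proof. Splitting into bands.* Let $\varepsilon$ range over $H/2,H/4,\dots,\varepsilon_0$, and put $x^\varepsilon=\min\{(x-\varepsilon)_+,\varepsilon\}$. For $x,y\in[0,H]$ we have $x=\min\{x,\varepsilon_0\}+\sum_\varepsilon x^\varepsilon$ and
$$\sum_\varepsilon\frac{(x^\varepsilon-y^\varepsilon)^2}{\varepsilon}\le\frac{12(x-y)^2}{x+y+\varepsilon_0}.\tag{4}$$
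To check (4), we may assume $x\ge y$ and $x>\varepsilon_0$, so that $x+y+\varepsilon_0\le3x$. If $y\le x/2$, the left side is at most $x-y\le2(x-y)^2/x$. Otherwise only bands with $\varepsilon>x/4$ contribute, and it is at most $4(x-y)^2/x$.

Round $g_t^\varepsilon$ down to a multiple $f_t^\varepsilon$ of $\varepsilon/T$. By (4),
$$\sum_\varepsilon\mathrm{Var}_{z_t}(f_t^\varepsilon)/\varepsilon\le24E_t(g_t)+2H/T^2.\tag{5}$$
The remainder $g_t-\sum_\varepsilon f_t^\varepsilon$ lies in $[0,2H/T]$. It contributes at most $CH\sqrt L$ to the left side of the lemma.

Let $\mathcal F_\varepsilon$ be the deterministic set of all sequences $(f_t^\varepsilon)$ obtained from thin sequences. By thinness, each has at most $SH/\varepsilon$ nonzero (interval, state) entries. Specifying the intervals and these entries gives $|\mathcal F_\varepsilon|\le(T+1)^{\bar K}(1+ST^2)^{SH/\varepsilon}$. Hence
$$\sum_\varepsilon\varepsilon\log|\mathcal F_\varepsilon|\le2HSAL^2.\tag{6}$$

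*The second sum.* Put $\eta=\theta/72$. By (2) and a union bound, except with probability $2e^{-L}$, all $(f_t)\in\mathcal F_\varepsilon$ satisfy
$$\Big|\sum_t(P_{z_t}f_t-f_t(s_{t+1}))\Big|\le\frac\eta\varepsilon\sum_t\mathrm{Var}_{z_t}f_t+\frac\varepsilon\eta\big(L+\log|\mathcal F_\varepsilon|\big).\tag{7}$$

*The first sum.* Fix $z$, $N$ and a function $f$ with values in $[0,\varepsilon]$. Combine (2), the second bound in (3), and $\hat\sigma\sqrt{8L/N}\le\frac{\eta}{2\varepsilon}\hat\sigma^2+\frac{4\varepsilon L}{\eta N}$. Except with probability $3e^{-x}$, this gives
$$|(\hat P_{z,N}-P_z)f|+\hat\sigma_{z,N}(f)\sqrt{8L/N}\le\frac{2\eta}\varepsilon\mathrm{Var}_zf+\frac{\varepsilon(2x+4L)}{\eta N}.\tag{8}$$
Now fix a sequence in $\mathcal F_\varepsilon$. Let $X_{z,N}$ be the least $x\ge0$ for which (8) holds for each of its at most $\bar K$ distinct members. Then $\Pr(X_{z,N}>x)\le3\bar Ke^{-x}$, so $\mathbb Ee^{X_{z,N}/2}\le1+3\bar K\le e^L$.

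For fixed $N$, these variables are independent over $z$. By Markov's inequality and a union bound, except with probability $e^{-L}$,
$$\sum_zX_{z,N}\le2\big(SAL+L+\log|\mathcal F_\varepsilon|\big)$$
holds for all sequences in $\mathcal F_\varepsilon$. Each $(z,N)$ enters the maximum defining $e_t$ for at most $2N$ steps, and there are at most $L$ values of $N$. Therefore
$$\sum_te_t(f_t)\le\frac{2\eta}\varepsilon\sum_t\mathrm{Var}_{z_t}f_t+\frac{C\varepsilon L}\eta\big(SAL+\log|\mathcal F_\varepsilon|\big).\tag{9}$$
Sum (7) and (9) over $\varepsilon$, and apply (5) and (6). The failure probabilities over all $\varepsilon$ and $N$ add up to at most $L^2e^{-L}$. ∎

### 3.3 Proof of Theorem 1

Put $\beta(z,N)=4\sigma(z)\sqrt{L/N}+16HL/N$. By (3), except with probability $4SALe^{-L}$, all $z$ and all powers of two $N\le T$ satisfy
$$|(\hat P_{z,N}-P_z)(r+h^*)|\le b_{z,N}(r+h^*)\le\beta(z,N).\tag{10}$$
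We assume (10) and the event of Lemma 2. Together they fail with probability at most $\delta/(2T)$. Fix $n$ and write $\beta_t=\beta(z_t,N_t)$. By Cauchy–Schwarz,
$$B:=\sum_{t\le n}(2\beta_t+1/T)\le C\big(L\sqrt{SAV_n}+HSAL^2\big).\tag{11}$$

*Step 1: optimism.* View $Q$ as a function of the $N$ sample values $Y_j\in[0,2H]$ of $r+h$. Where the first term of the bonus attains the maximum, we have $\hat\sigma\ge2H\sqrt{8L/N}$. The partial derivative of that branch is then
$$\frac1N\Big(1+\sqrt{8L/N}\,\frac{Y_j-\bar Y}{\hat\sigma}\Big)\ge0 .$$
On the other branch it is $1/N$. So $Q$ is nondecreasing in $h\in[0,H]^S$.

If $h\ge h^*$, then (10) and $\rho\le\rho^*$ give $\max_aQ(s,a;h)\ge h^*(s)\ge0$. By induction, $h\ge h^*$ at all times.

*Step 2: decomposition into thin sequences.* Let step $n$ lie in episode $K$. Let $h_k$ be the vector used in episode $k\le K$, and set $h_k=h^*$ for $k>K$. Then $h_k$ is nonincreasing in $k$. Let $m\le L$ be the least integer with $2^m>K$. For a step $t$ in episode $k$, put $k_i=2^i\lceil k/2^i\rceil$ and
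$$y_{i,t}=h_k-h_{k_i}\quad(0\le i\le m),\qquad v_{i,t}=y_{i,t}-y_{i-1,t}\quad(1\le i\le m).$$
Thus $y_{0,t}=0$ and $y_{m,t}=h_k-h^*$.

Consider the $j$-th block of $2^i$ episodes. On its first half, $v_{i,t}=h_{(j-1/2)2^i}-h_{j2^i}$, and on its second half, $v_{i,t}=0$. These are disjoint decrements of a monotone sequence in $[0,H]^S$, so $(v_{i,t})_t$ is thin. Define
$$\bar e_t=\sum_ie_t(v_{i,t}),\qquad \mathcal E_i=\sum_tE_t(v_{i,t}),\qquad F=\theta\sum_i\mathcal E_i+C_1HSAL^6 .$$
Lemma 2 gives
$$\sum_t\bar e_t+\sum_i\Big|\sum_t\big(P_{z_t}v_{i,t}-v_{i,t}(s_{t+1})\big)\Big|\le F.\tag{12}$$
Also, any sequence of $[0,H]$-valued functions that is constant within episodes satisfies
$$\sum_t\big(g_t(s_{t+1})-g_t(s_t)\big)\le KH\le F.\tag{13}$$

*Step 3: the pieces have small drift.* Let $\gamma_t=2\beta_t+\bar e_t+1/T$. The greedy choice gives $h_k(s_t)\le Q(z_t;h_k)+1/T$. Split $h_k=h^*+y_{m,t}$, and use (10) and the triangle inequality for $\hat\sigma$. This yields
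$$h_k(s_t)\le P_{z_t}(r+h_k)-\rho+\gamma_t.\tag{14}$$
On a first visit, (14) holds because $\gamma_t\ge H+1$. We claim that for all $i$,
$$y_{i,t}(s_t)-P_{z_t}y_{i,t}\le\zeta_t:=2\gamma_t+\rho^*-\rho.\tag{15}$$
If $y_{i,t}(s_t)=0$, this is clear since $y_{i,t}\ge0$. If $k_i>K$, it follows from (14) and the optimality equation.

In the remaining case, the value $h_{k_i}(s_t)$ was assigned after step $t$. It was computed from a vector that is at least $h_{k_i}$, and with some batch size $N\ge N_t$ at $z_t$. Since $h_{k_i}-h^*=\sum_{j>i}v_{j,t}$, we get
$$h_{k_i}(s_t)\ge\hat P_{z_t,N}(r+h_{k_i})-\rho\ge P_{z_t}(r+h_{k_i})-\rho-\beta_t-\bar e_t .$$
Subtracting this from (14) proves (15).

Let $Z=\sum_t\zeta_t$. By (12) and (13), $\sum_t(P_{z_t}y_{i,t}-y_{i,t}(s_t))\le2F$. By (15), the negative parts of these summands add up to at most $Z$. Their positive parts therefore add up to at most $Z+2F$. Using $v_{i,t}=y_{i,t}-y_{i-1,t}$, we conclude that
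$$\sum_t\big(v_{i,t}(s_t)-P_{z_t}v_{i,t}\big)_+\le2Z+2F.\tag{16}$$

*Step 4: bounding $F$.* Let
$$\psi(x)=\big[(x+\varepsilon_0)\log(1+x/\varepsilon_0)-x\big]/L .$$
On $[0,H]$ we have $0\le\psi'\le1$ and $\psi''(x)=1/(L(x+\varepsilon_0))$. For $v=v_{i,t}$, Taylor's formula gives
$$\frac{E_t(v)}{2L}\le P_{z_t}\psi(v)-\psi(v(s_t))+\big(v(s_t)-P_{z_t}v\big)_+.\tag{17}$$
The sequence $(\psi(v_{i,t}))_t$ is thin, because $0\le\psi(x)\le x$. Moreover $L\psi(x)\ge x-7\varepsilon_0$, since $\log8>2$. Hence $x+y+\varepsilon_0\le L(\psi(x)+\psi(y)+\varepsilon_0)$, and so $E_t(\psi(v))\le LE_t(v)$.

Sum (17) over $t$. Apply Lemma 2 and (13) to $(\psi(v_{i,t}))_t$, and use (16). The result is
$$\mathcal E_i/(2L)\le\theta L\mathcal E_i+2Z+4F .$$
It follows that $\mathcal E_i\le8L(Z+2F)$, and thus $\theta\sum_i\mathcal E_i\le(Z+2F)/16$. By (12), $Z\le2B+2F+n(\rho^*-\rho)$. Substituting into the definition of $F$ and rearranging gives
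$$F\le\tfrac43C_1HSAL^6+\tfrac16B+\tfrac1{12}n(\rho^*-\rho).\tag{18}$$

*Step 5: conclusion.* By (14) and the definition of $\xi_t$,
$$\rho-r_t+\xi_t\le\gamma_t+\big(P_{z_t}y_{m,t}-y_{m,t}(s_{t+1})\big)+\big(h_k(s_{t+1})-h_k(s_t)\big).$$
By (12) and (13), the right side sums to at most $B+2F$. Now apply (11) and (18). ∎

## 4 The RES-MS Algorithm

RES-MS maintains an interval $[u-w,u]$ that should contain $\rho^*$. In each phase, every model gets one trial. A trial lasts until its shortfall $G$ relative to $u$ reaches the allowance
$$\Gamma_\phi(O)=c_0\big(L\sqrt{HS_\phi A\,O}+HS_\phi AL^6\big).$$
Here $O$ is the overflow of the reservoir during the trial, and $c_0\ge1$ is a sufficiently large absolute constant.

---

**Algorithm 1** Reservoir Model Selection (RES-MS)

**Input:** $\Phi$, $T$, $\delta$, $H$. **Initialization:** $u:=1$, $w:=1$.

**For** phases $1,2,\dots$, stopping as soon as $T$ steps have been taken:

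1. For each $\phi\in\Phi$, run a *trial*:
   - Start a fresh copy of DESCEND$(\phi,\ u-w/4-1/T)$. Set $n,G,O,W:=0$.
   - While $G<\Gamma_\phi(O)$, let it take one step, observe the reward $r$, and update in this order:
   $$n:=n+1,\qquad G:=G+u-r,$$
   $$O:=O+(W+r-u-2H)_+,\qquad W:=\min\{2H,(W+r-u)_+\}.$$
   - The completed trial is *successful* if $G\le nw/2$.
2. If no trial of the phase was successful, set $u:=u-w/4$.
3. Set $w:=3w/4$.

---

**Theorem 3.** *With probability at least $1-\delta$, the regret of RES-MS satisfies*
$$R_T\le C\Big(L^{3/2}\sqrt{S_\Sigma A\,\min\{V_T,\ H\rho^*(1-\rho^*)T\}}+HS_\Sigma AL^7\Big).$$

The models other than $\phi^\circ$ enter the bound only through their sizes. We note three consequences.

- If $\sigma(z)\le\sigma$ for all pairs of $\phi^\circ$, the regret is $\widetilde O(\sigma\sqrt{S_\Sigma AT}+HS_\Sigma A)$, without knowledge of $\sigma$.
- If $\phi^\circ$ has deterministic rewards and transitions, the regret is $\widetilde O(HS_\Sigma A)$. The observations and the other models may still be random.
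- Since $R_T\le T$, the regret is always $\widetilde O(\sqrt{HS_\Sigma AT})$. For $H=\bar D$, even this worst case improves [1, Theorem 4] by a factor $\sqrt{\bar DS_{\max}}$, up to logarithms.

RES-MS stores the data of only one model at a time. The proof below applies simultaneously to all times up to $T$, so an unknown horizon can be handled by doubling, at a logarithmic cost.

### 4.1 Analysis (Proof of Theorem 3)

The first lemma relates overflow to variance in both directions. It holds however the actions are chosen. The constants $C$ in Lemmas 4 and 5 do not depend on $c_0$.

**Lemma 4.** *With probability at least $1-\delta/2$, the following hold.*

*(a) Every interval $I\subseteq\{1,\dots,T\}$ satisfies $|\sum_{t\in I}\xi_t|\le C(\sqrt{LV_I}+HL)$.*

*(b) A trial with $u\ge\rho^*$, steps $I$, overflow $O$ and shortfall $G$ satisfies*
$$V_I\le32HO+16HG+CH^2L.$$

*(c) If $u\ge\rho^*$ in all trials, their total overflow satisfies $HO_{\rm tot}\le V_T+CH^2L$.*

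*Proof.* For (a), apply (2) with $x=L$ to both signs, all starting times, and all $\lambda=2^{-j}/(2H)$ with $0\le j\le\lceil\log_2T\rceil$.

Let $W_t$ be the content of the reservoir before step $t$. Define the overflow and underflow at that step by
$$o_t=(W_t+r_t-u-2H)_+,\qquad l_t=(u-r_t-W_t)_+ .$$
We follow the sum of content and bias, $X_t=W_t+h^*(s_t)\in[0,3H]$. By (1), its next value before clipping is
$$Y_t:=W_t+r_t-u+h^*(s_{t+1})=X_t-d_t+\xi_t,\qquad d_t:=\Delta_t+u-\rho^*.$$
After clipping it is $X_t^+=Y_t-o_t+l_t$, which equals $X_{t+1}$ within a trial. Since always $u\in[0,1]$, both $Y_t$ and its conditional mean $X_t-d_t$ lie in $[-1,3H+1]$.

The coefficients $c_t=-2(3H-X_t+d_t)$ and $c_t'=2(X_t-H)_+$ are predictable and at most $8H$ in absolute value. For either choice $c$, the variable $c\xi_t+\xi_t^2$ has conditional mean $\sigma^2(z_t)$ and absolute value at most $10H|\xi_t|$. So (2) with $\lambda=1/(200H^2)$ and $x=L$ gives, for all intervals $I$,
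$$\sum_{I}(c_t\xi_t+\xi_t^2)\ge\tfrac12V_I-CH^2L,\qquad\sum_{I}(c_t'\xi_t+\xi_t^2)\le2V_I+CH^2L.\tag{19}$$
The total failure probability of (a) and (19) is at most $T(2L+2)e^{-L}\le\delta/2$. In the rest of the proof $u\ge\rho^*$, so $d_t\ge0$.

For (b), let $\chi(x)=(3H-x)^2$. Expanding the square gives $\chi(Y_t)\ge\chi(X_t)+c_t\xi_t+\xi_t^2$. Since $\chi$ is $8H$-Lipschitz on $[-1,3H+1]$, we also have $\chi(X_t^+)\ge\chi(Y_t)-8H(o_t+l_t)$. Summing over the trial,
$$\sum_I(c_t\xi_t+\xi_t^2)\le9H^2+8H\Big(O+\sum_Il_t\Big).$$
The final content of the reservoir is $\sum_Il_t-G-O\le2H$. Together with (19), this proves (b).

For (c), let $\kappa(x)=(x-H)_+^2$. This function is convex and nondecreasing, and its derivative is $2$-Lipschitz. Thus
$$\kappa(Y_t)\le\kappa(X_t+\xi_t)\le\kappa(X_t)+c_t'\xi_t+\xi_t^2 .$$
If $l_t>0$, then $X_t^+\le H$ and $\kappa(X_t^+)=0$. If $o_t>0$, then $X_t^+\ge2H$, where $\kappa'\ge2H$. In all cases,
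$$\kappa(X_t^+)\le\kappa(Y_t)-2Ho_t .$$
Each trial starts with $\kappa(X_t)=0$. Summing over all trials gives $2HO_{\rm tot}\le\sum_{t\le T}(c_t'\xi_t+\xi_t^2)$, and (19) proves (c). ∎

There are at most $T$ trials. Hence, with probability at least $1-\delta$, Lemma 4 holds and the bound of Theorem 1 holds in every trial of $\phi^\circ$ whose target is at most $\rho^*$. We work on this event.

**Lemma 5.** *If $c_0$ is large enough, then (a) $u-w\le\rho^*\le u$ in every phase, and (b) there are at most $L$ phases.*

*Proof.* Claim (a) holds initially. Assume it holds in some phase. Consider a completed trial of that phase, with model $\phi$ and a set $I$ of $n$ steps. Put $\Lambda=L\sqrt{S_\phi AV_I}+HS_\phi AL^6$. By Lemma 4(b) and $G\ge\Gamma_\phi(O)$,
$$\Lambda\le C\Big(L\sqrt{HS_\phi AO}+\sqrt{HS_\phi AL^2G}+HS_\phi AL^6\Big)\le CG/\sqrt{c_0}.\tag{20}$$

Suppose the trial is successful. By (1), Lemma 4(a) and (20), for large $c_0$,
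$$n(u-\rho^*)=G+\sum_I(r_t-\rho^*)\le G+C\Lambda\le\tfrac32G\le\tfrac34nw .$$
So success of any model, Markov or not, implies $\rho^*\ge u-3w/4$.

Next suppose that $\phi=\phi^\circ$ and that the target $\rho=u-w/4-1/T$ is at most $\rho^*$. We use Theorem 1, Lemma 4(a), $\rho^*\le u$ and (20). For large $c_0$,
$$G=n(u-\rho)+\sum_I(\rho-r_t)\le\tfrac76n(u-\rho)+C\Lambda\le\tfrac7{24}nw+\tfrac14G .$$
Then $G\le\frac7{18}nw$, and the trial is successful. So a completed phase without success implies $\rho^*<u-w/4$. In both cases the update preserves (a).

For (b), consider a phase with $w\le1/T$. No trial in it can be successful, because a completed trial has $G\ge1>nw/2$. On the other hand, the target is at most $u-w\le\rho^*$, so a completed trial of $\phi^\circ$ would be successful. Such a phase is therefore never completed. Hence there are at most $\log_{4/3}T+2\le L$ phases. ∎

*Proof of Theorem 3.* By Lemma 5(a), the regret of a trial is at most its shortfall $G$. Each step raises $G$ by at most one, and $O$ never decreases. So $G\le\Gamma_\phi(O)+1$ at the last step of every trial, including an unfinished one.

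Each model has at most $L$ trials by Lemma 5(b). By Cauchy–Schwarz,
$$R_T\le c_0L\sqrt{LS_\Sigma A\cdot HO_{\rm tot}}+2c_0HS_\Sigma AL^7 .$$
Lemma 4(c) now gives the bound in terms of $V_T$.

For the other bound, note that $o_t\le(r_t-\rho^*)_+\le(1-\rho^*)r_t$. If $R_T<0$, there is nothing to prove. Otherwise $\sum_tr_t\le\rho^*T$, and so $O_{\rm tot}\le\rho^*(1-\rho^*)T$. ∎

## 5 Unknown Span

Let $\lambda^*=\max\{1,\max h^*\}$ be unknown. Following [12], we let $H$ grow with the horizon.

**Theorem 6.** *Run RES-MS with $H=\max\{1,\sqrt{T/(S_\Sigma A)}\}$. With probability at least $1-2\delta$,*
$$R_T\le\widetilde O\big(\sqrt{S_\Sigma A(V_T+T)}\big)+\min\{T,(\lambda^*)^2S_\Sigma A\},$$
*and also $R_T=\widetilde O(\lambda^*\sqrt{S_\Sigma AT})$.*

*Proof.* If $T\le(\lambda^*)^2S_\Sigma A$, both claims follow from $R_T\le T$. Otherwise $H\ge\lambda^*$, and Theorem 3 gives the first claim.

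For the second, apply Lemma 4(b) to an auxiliary reservoir with $\lambda^*$ in place of $H$ and with $u=1$, run over all $T$ steps. It has $O=0$ and $G\le T$. Hence $V_T\le16\lambda^*T+C(\lambda^*)^2L=\widetilde O(\lambda^*T)$. Substitute this into the first claim. ∎

For comparison, the bound stated in [1, Theorem 6] for an unknown diameter $D$ is $\widetilde O(D\sqrt{S_{\max}S_\Sigma AT})$.

## 6 Optimality of the Bounds

Both terms of Theorem 3 are needed, including their dependence on the total number of states.

**Theorem 7.** *Let $H\ge1$, $2\log_2(JS)\le H\le S/4$, $T\ge HJSA$ and $0\le V\le HT$. There is a set of at most $J$ models, each with at most $S$ states, with the following property. For every algorithm there is an environment in which one of the models is Markov and communicating, has span at most $H$ and $V_T\le V$ almost surely, and*
$$\mathbb ER_T\ge c\big(\sqrt{JSAV}+HJSA\big).$$
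*Here $c>0$ is an absolute constant.*

*Proof.* Put $p=\lfloor\log_2J\rfloor$, $q=\lfloor\log_2(S/8)\rfloor$ and $m=\lfloor H/2\rfloor$. Then $p+q+1\le m$.

*Environments.* The agent observes its position and starts at the root of a binary tree of depth $p+q$. Action 1 moves to the left child, and all other actions move to the right child. Call a (leaf, action) pair an *arm*. The number $N$ of arms lies in $[JSA/32,JSA]$.

Arm $i$ leads into a good corridor with probability $\mu_i$ and into a bad corridor otherwise. Each corridor has $m$ states, is traversed regardless of the actions, and leads back to the root. Each step in the good corridor pays $\alpha\in[0,1]$, and all other steps pay zero. A cycle thus takes $\ell=p+q+1+m\in[m,H]$ steps. All arms have the same $\mu_i$, except for one special arm with a larger value $\mu^*$.

*Models.* There is one model for each node $j$ at depth $p$. It distinguishes the nodes in the subtree of $j$, the ancestors of $j$, and the corridor states. Of any other node it records only the depth. It has at most $S/4+4m\le S$ states.

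The model whose subtree contains the special arm is Markov, and it is communicating for both choices of parameters below. Its optimal average reward is $\rho^*=\alpha m\mu^*/\ell$. Up to normalization, an optimal bias is the best expected reward until the root is reached, minus $\rho^*$ times the number of steps this takes. Its span is at most $2m\le H$.

There are $n=\lfloor T/\ell\rfloor\ge N$ complete cycles, and a cycle using arm $i$ has expected regret $\alpha m(\mu^*-\mu_i)$. An incomplete cycle has nonnegative expected regret, because rewards come at the end of a cycle.

*First term.* Take $\alpha=\sqrt{V/(HT)}$. Only the at most $2T/m$ steps at leaves contribute variance, each at most $\alpha^2m^2/4$. So $V_T\le V$. Give the ordinary arms probability $1/2$ and the special arm $1/2+\frac14\sqrt{N/n}$. By the proof of [20, Theorem 5.1], for $n\ge N$ some position of the special arm makes the expected sum of $\mu^*-\mu_i$ over $n$ pulls at least $\sqrt{Nn}/20$. Hence
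$$\mathbb ER_T\ge\alpha m\sqrt{Nn}/20=\Omega(\sqrt{JSAV}).$$

*Second term.* Take $\alpha=1$, $\mu^*=1$, and $\mu_i=0$ for the ordinary arms. Then $V_T=0$. If the special arm is placed uniformly at random, the first $\lfloor N/2\rfloor$ cycles all miss it with probability at least $1/2$. So for some position,
$$\mathbb ER_T\ge m\lfloor N/2\rfloor/2=\Omega(HJSA).$$
The larger of the two bounds is at least half their sum. ∎

## 7 Discussion

Section 4.1 uses DESCEND only through Theorem 1, and Lemma 4 does not use finiteness of the state space. The reservoir can therefore be combined with other learners that satisfy a bound of the same form when they are correctly specified.

We have not optimized the constants, and our logarithmic factors are larger than those of [1]. Theorem 7 covers spans up to a constant fraction of $S$. We do not know whether the second term of Theorem 3 is necessary when the span is much larger and the variance is small. Our bounds also make no use of relations between the models, such as the hierarchies in [1, Section 6]. Combining such structure with variance adaptivity is left for future work.
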